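\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title[A Converse to the Second-Order Poincar\'e Inequality]{A Converse to the Second-Order Poincar\'e Inequality for Noise Stable Statistics}
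\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Second-order Poincar\'e inequalities deduce asymptotic normality from the smallness of a second-order cost operator. We prove a converse for symmetric, square-integrable statistics of an i.i.d.\ sample that are noise stable, as they are whenever the Efron--Stein bound has the order of the variance. We assume no locality, no representation by scores, and no bound on the order of the Hoeffding expansion. Three properties turn out to be equivalent. The statistic stays asymptotically normal, with nonrandom variance, after conditioning on any fraction of the sample bounded away from one. Its Doob martingale, in the order of sampling, satisfies the hypotheses of the martingale central limit theorem. It is $L^2$-close to a statistic for which an operator-norm second-order Poincar\'e bound tends to zero. The first and third properties are also equivalent for noise stable Poisson and Gaussian functionals. As a consequence, noise stable statistics that have these properties separately are jointly asymptotically normal. The main tool is an inequality that bounds the averaged second-order cost operator by first-order costs alone.
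\end{abstract}

\maketitle

\section{Introduction}

Let $(\X,\mathcal F,\Q)$ be a probability space, and let $\xi_n=(X_1,\dots,X_n)$ be a binomial point process, that is, an i.i.d.\ sample from $\Q$. Let $F_n(\xi_n)$ be a symmetric statistic with mean zero and variance one. Both the space and the measure may depend on $n$. In this work we ask when $F_n(\xi_n)$ is asymptotically normal, and we look for conditions that are necessary as well as sufficient. We also treat functionals of Poisson and Gaussian processes.

One of the most widely applicable sufficient conditions is that the second derivative of $F_n$ be small. Bounds of this kind, called \emph{second-order Poincar\'e inequalities}, were introduced for Gaussian functionals in \cite{Cha09,NPR09} and for Poisson functionals in \cite{LPS16}; see \cite{Tra22} for refinements and \cite{Cha08,LRP17,Due21} for independent variables. In the discrete settings the second derivative is the iterated add-one cost operator. Combined with stabilization, these inequalities give the Berry--Esseen bounds of \cite{LRSY19} for sums of scores. For other functionals the iterated operator can be hard to control. Lachi\`eze-Rey, Peccati and Yang \cite{LRPY22} avoid it by comparing add-one costs at two spatial scales. Shi, Balasubramanian and Polonik \cite{SBP22}, whose paper is our starting point, estimate it through first-order costs computed in freely chosen windows.

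All of these are sufficient conditions, and both reductions to first-order costs use spatial localization. On a fixed Wiener chaos the second-order condition is also necessary \cite[Theorem 5.2]{NPR09}. For general functionals it is not, because a nonlinear function of two Gaussian variables can have a Gaussian law. This raises two questions: \emph{Which central limit theorems come from a second-order Poincar\'e inequality? Can the second-order cost operator be controlled by first-order costs when there is no geometry at all?} We show that the answer to the second question is yes, once a fraction of the sample is averaged out. For noise stable statistics this settles the first. Up to $L^2$-negligible changes of the statistic, the central limit theorems in question are exactly those that persist, with nonrandom variance, when part of the sample is held fixed. Our contributions are as follows.
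\begin{itemize}[noitemsep,leftmargin=2em]
\item Theorem \ref{thm:forward} is a second-order Poincar\'e inequality for binomial processes in terms of an operator norm. Theorem \ref{thm:reverse} is a reverse inequality. For every symmetric statistic with a fourth moment, it bounds the operator norm of the averaged second-order cost by a quantity built from first-order costs.
\item Theorem \ref{thm:main} is our main result. For noise stable statistics it shows that the conditional central limit theorem, the hypotheses of the martingale central limit theorem, the second-order Poincar\'e condition and the joint normality of resampled copies are equivalent. Theorem \ref{thm:PG} gives Poisson and Gaussian versions.
\item Corollary \ref{cor:PT} shows that, within this class, marginal central limit theorems imply joint ones. This is the phenomenon found by Peccati and Tudor \cite{PT05} for multiple Wiener integrals, now without a restriction on the order.
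\item Theorem \ref{thm:stab} verifies the equivalent conditions for stabilizing statistics with uniformly square-integrable add-one costs and variance of order $n$, with no rate of stabilization. Theorems \ref{thm:dyn} and \ref{thm:lecam} deduce limits under resampling dynamics and under local alternatives.
\end{itemize}

\textbf{Organization.} Section \ref{sec:prelim} defines the cost operators and states the assumptions. Section \ref{sec:main} contains the main results and compares them with earlier work. Applications follow in Section \ref{sec:app}, and Sections \ref{sec:proofs} and \ref{sec:proofs2} contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Binomial Process Basics}
Let $X_1,X_2,\dots$ be i.i.d.\ with law $\Q$. Write $[m]=\{1,\dots,m\}$, $X_S=(X_i)_{i\in S}$ and $\xi_m=X_{[m]}$. A \emph{statistic} is a symmetric function $F\in L^2(\Q^n)$, which we identify with $F(\xi_n)$. It is \emph{standardized} if $\E F=0$ and $\E F^2=1$. We put $\lambda=n\Q$. The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\lambda^k)$, while $\|\cdot\|_p$ refers to $L^p(\PP)$. For a symmetric kernel $H\in L^2(\lambda^2)$, $\|H\|_{\op}$ is the norm of the associated integral operator on $L^2(\lambda)$.

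A symmetric square-integrable function $\varphi$ of $h$ sample points has the Hoeffding decomposition $\varphi=\sum_{I\subset[h]}\varphi_{|I|}(X_I)$, in which each kernel $\varphi_k$ has mean zero in every variable. The sum over $|I|=k$ is the \emph{Hoeffding component} of order $k$. By orthogonality,
\begin{equation}\label{eq:hoeff}
\E\varphi^2=\sum_{k=0}^h\binom hk\E\varphi_k^2,\qquad
\Var\E[\varphi\mid\xi_l]\le\frac lh\Var\varphi\quad(0\le l\le h).
\end{equation}

We write $N$ for a standard normal variable, and $d_W$ and $d_{BL}$ for the Wasserstein and bounded Lipschitz distances. Random vectors $Y_n$ with bounded second moments are \emph{asymptotically normal} if the $d_{BL}$-distance from $Y_n$ to a Gaussian vector with the same mean and covariance tends to zero. Degenerate covariances are allowed.

\subsection{Cost Operators}
A statistic of $n$ points extends to smaller configurations by averaging over the missing points. We apply the add-one cost operator to this extension.

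\begin{Definition}[Averaged Cost Operators]
For a statistic $F$ and $0\le m\le n$, let
\[
u(x_1,\dots,x_m)=\E F(x_1,\dots,x_m,X_{m+1},\dots,X_n),\qquad D_xu(\xi)=u(\xi,x)-u(\xi).
\]
For $z=(z_1,\dots,z_k)$, write $D_z=D_{z_1}\cdots D_{z_k}$. Put $u_m=u(\xi_m)$. For $m+k\le n$, let $D^ku_m$ be the random kernel $z\mapsto D_zu(\xi_m)$. Finally, put
\[
\nabla F=Du_{n-1},\qquad \nabla^2F=D^2u_{n-2}.
\]
\end{Definition}

If $F$ is given on configurations of every size, then $\nabla F$ and $\nabla^2F$ are its usual first- and second-order add-one costs, centered in each added point.

The kernel $D^ku_m$ is symmetric and has mean zero in each variable. Moreover,
\begin{equation}\label{eq:expand}
u(\xi_m,y_1,\dots,y_h)=\sum_{I\subset[h]}D_{y_I}u_m .
\end{equation}
This is the Hoeffding decomposition conditionally on $\xi_m$, so
\begin{equation}\label{eq:parseval}
\E[u_{m+h}^2\mid\xi_m]=\sum_{p=0}^h\binom hp n^{-p}\|D^pu_m\|^2 .
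\end{equation}
Both identities also hold with $D_zu$ in place of $u$. The sequence $(D^ku_m)_m$ is a martingale. By Jensen's inequality, the expectation of any convex function of $D^ku_m$ is therefore nondecreasing in $m$. We call this property \emph{monotonicity}.

\begin{Definition}[First-Order Quantities]
The Doob martingale $(u_i)$ has increments and conditional variances
\[
d_i=D_{X_i}u_{i-1},\qquad q_i=\E[d_i^2\mid\xi_{i-1}]=n^{-1}\|Du_{i-1}\|^2 .
\]
For $F\in L^4$, let
\[
L(F)=\sum_{i=1}^n\E d_i^4,\qquad \delta(F)=\Var\Big(\sum_{i=1}^nq_i\Big)+L(F).
\]
\end{Definition}

The quantity $\delta(F)$ is the classical error term in the martingale central limit theorem \cite{HB70}. If $F$ is standardized, then $\delta(F)\ge L(F)\ge1/n$.

\begin{Definition}[Second-Order Poincar\'e Bound]
For $F\in L^4$ and $n\ge2$, let $\gamma(F)=\gamma_1+\gamma_2+\gamma_3$, where
\begin{equation}\label{eq:gamma}
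\begin{gathered}
\gamma_1^4=\E\|\nabla F\|^4\;\E\|\nabla^2F\|_{\op}^4,\\
\gamma_2^2=\int\E\|\nabla^2F(x,\cdot)\|^4\lambda(dx),\qquad
\gamma_3^2=\int\E(\nabla F(x))^4\lambda(dx).
\end{gathered}
\end{equation}
\end{Definition}

Here $\gamma_1$ is the analogue of the Gaussian bound of \cite{Cha09,NPR09}. The terms $\gamma_2$ and $\gamma_3$ measure the influence of single points.

We denote the conditional cumulants of $F$ by
\begin{gather*}
V_m=\Var(F\mid\xi_m),\qquad \kappa_3(m)=\E[(F-u_m)^3\mid\xi_m],\\
\kappa_4(m)=\E[(F-u_m)^4\mid\xi_m]-3V_m^2 .
\end{gather*}
Taking $h=n-m$ in \eqref{eq:parseval} gives, for $k\ge1$,
\begin{equation}\label{eq:byV}
\binom{n-m}{k}n^{-k}\|D^ku_m\|^2\le V_m,\qquad\text{and in particular}\quad q_{m+1}\le\frac{V_m}{n-m}.
\end{equation}

\subsection{Assumptions}
Let $(F_n)$ be a sequence of standardized statistics. We suppress the dependence of $\X$, $\Q$, $u$, $d_i$ and $V_m$ on $n$. The first assumption is the analogue of noise stability for Boolean functions \cite{BKS99}.

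\begin{Assumption}[Noise Stability]\label{ass:S}
$\displaystyle\lim_{\eps\downarrow0}\limsup_{n\to\infty}\E V_{\lfloor(1-\eps)n\rfloor}=0$.
\end{Assumption}

The next condition is not a standing assumption. It appears inside two of the equivalent statements below.

\begin{Assumption}[Lindeberg Condition]\label{ass:L}
For every $\rho>0$, $\sum_{i}\E[d_i^2\mathbf 1\{|d_i|>\rho\}]\to0$.
\end{Assumption}

\begin{Remark}\label{rem:ass}
By monotonicity, $\E V_m=\sum_{i>m}\E d_i^2\le(1-m/n)\E\|\nabla F_n\|^2$. So noise stability holds if the Efron--Stein bound $\E\|\nabla F_n\|^2$ stays bounded.

Suppose that $F_n$ is the standardization of a functional $\Psi_n$ with variance $\sigma_n^2\ge cn$, and that the squared add-one costs $(\Psi_n(\xi_n)-\Psi_n(\xi_{n-1}))^2$ are uniformly integrable. Then $\sigma_n\nabla F_n(X_n)$ is this cost minus its conditional mean given $\xi_{n-1}$. Hence, by the martingale property, the variables $(\sigma_nd_i)^2$ are uniformly integrable, and both assumptions hold. This covers the usual moment condition on the add-one cost together with a variance of order $n$, as in \cite{SBP22}, and it uses no stabilization.
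\end{Remark}

\section{Main Results}\label{sec:main}

We begin with the direct inequality, in a form that includes overlapping copies of the statistic.

\begin{Theorem}[Second-Order Poincar\'e Inequality for Binomial Processes]\label{thm:forward}
Let $F\in L^4$ be a centered statistic of $n\ge2$ points. Then $\delta(F)\le12\gamma(F)^2$. Moreover, let $S_1,\dots,S_k$ be sets of $n$ positive integers, let $\sum_a|\theta_a|\le1$, and put $Y=\sum_a\theta_aF(X_{S_a})$. If $\Var Y>0$, then
\[
d_W\Big(\frac{Y}{\sqrt{\Var Y}},N\Big)\le\frac{7\gamma(F)}{\Var Y}.
\]
\end{Theorem}

The next theorem goes in the opposite direction. Put
\[
\kappa_\eps(F)=\max_{m\le(1-\eps/2)n}\big(\|\kappa_3(m)\|_{4/3}+|\E\kappa_4(m)|\big).
\]

\begin{Theorem}[Reverse Inequality]\label{thm:reverse}
Let $F$ be a standardized statistic with $\E F^4\le M$, and let $\eps\in(0,1)$. There is a constant $C$, depending only on $\eps$ and $M$, such that for all $m\le\min\{(1-\eps)n,n-2\}$,
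\[
\E\|D^2u_m\|_{\op}^4\le C\min\big\{\delta(F),\ \kappa_\eps(F)+L(F)\big\}^{1/16}.
\]
\end{Theorem}

\begin{Remark}
We comment on the two bounds in Theorem \ref{thm:reverse}.
\begin{itemize}[leftmargin=2em]
\item[(i)] The first bound controls a second-order operator by first-order costs, with no assumption on $F$ beyond symmetry and a fourth moment. The second is a lower bound for normal approximation. If single points are negligible and the second-order operator is not small, then $F$ is skewed or has a nonzero fourth cumulant after some part of the sample is fixed.
\item[(ii)] The operator norm cannot be replaced by the Hilbert--Schmidt norm. Every standardized degenerate $U$-statistic of order two has $\|D^2u_m\|^2=2n/(n-1)$. We do not claim that the exponent $1/16$ is sharp.
\end{itemize}
\end{Remark}

Call a sequence of integers $m=m_n\ge0$ \emph{admissible} if $\limsup m_n/n<1$. The choice $m=0$ is included. We write $\mathcal L(\,\cdot\mid\xi_m)$ for a conditional law.

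\begin{Theorem}[Characterization]\label{thm:main}
Let $(F_n)$ be standardized statistics satisfying Assumption \ref{ass:S}. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For every admissible $m$, $d_{BL}\big(\mathcal L(F_n-u_m\mid\xi_m),\mathcal N(0,\E V_m)\big)\to0$ in probability.
\item The Lindeberg condition holds and, for every admissible $m$,
\[
d_{BL}\big(\mathcal L(F_n-u_m\mid\xi_m),\mathcal N(0,V_m)\big)\to0\quad\text{in probability}.
\]
\item The Lindeberg condition holds and $\sum_{i=1}^nq_i\to1$ in probability.
\item There are statistics $G_n\in L^4$ with $\|F_n-G_n\|_2\to0$ and $\gamma(G_n)\to0$.
\item For every $k$ and all sets $S_{1,n},\dots,S_{k,n}$ of $n$ positive integers, the vector $(F_n(X_{S_{a,n}}))_{a\le k}$ is asymptotically normal.
\end{enumerate}
\end{Theorem}

Conditions (a)--(c) are not visibly preserved under addition. For general martingales, two nonrandom quadratic variations do not force a nonrandom covariation. For Doob martingales of noise stable symmetric statistics the situation is different.

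\begin{Corollary}[Marginal Limits Imply Joint Limits]\label{cor:PT}
Let $F_n^1,\dots,F_n^k$ be standardized statistics of the same sample. Suppose that each sequence satisfies Assumption \ref{ass:S} and one of the conditions \textup{(a)--(e)}. Then, for every fixed $K$, these statistics and their Hoeffding components of orders $1,\dots,K$ are jointly asymptotically normal. In particular, components of different orders are asymptotically independent.
\end{Corollary}

\begin{Remark}
The following examples explain the form of these results.
\begin{itemize}[leftmargin=2em]
\item[(i)] \emph{Unconditional normality is not enough.} Let $(Z_1,Z_2)$ be the normalized sum of $n$ standard Gaussian points in $\R^2$. In polar coordinates one checks the classical fact that $F_n=2Z_1Z_2/(Z_1^2+Z_2^2)^{1/2}$ is standard normal. It is a Lipschitz function of $(Z_1,Z_2)$, so it satisfies Assumptions \ref{ass:S} and \ref{ass:L}. Since $|F_n|\le2|Z_1|$ and $F_n/Z_1$ is not constant, $(F_n,Z_1)$ is not Gaussian. By Corollary \ref{cor:PT}, conditions (a)--(e) fail.
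\item[(ii)] \emph{Noise stability cannot be dropped.} Give each point two further independent uniform marks $U_i,U_i'$. Let $Z=\Phi^{-1}(\sum_iU_i\bmod1)$, where $\Phi$ is the normal distribution function, and define $Z'$ from the $U_i'$ in the same way. Both $Z$ and $Z\cos Z_1+Z'\sin Z_1$ are standard normal given $\xi_m$, for every $m<n$. So both satisfy (a). Their sum is a nontrivial variance mixture, and $Z$ violates the Lindeberg condition.
\item[(iii)] \emph{The approximation in \textup{(d)} is needed.} The standardization of $Z_1+n^{-1/4}Z$ satisfies (d), but its own $\gamma_3$ does not tend to zero.
\end{itemize}
We do not know whether the case $k=2$ of (e) implies the other conditions.
\end{Remark}

We now turn to Poisson and Gaussian functionals. Let $(\eta_t)_{0\le t\le1}$ be one of the following processes with independent increments. The model may depend on $n$.
\begin{itemize}[leftmargin=2.5em]
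\item[(P)] $\eta_t$ is a Poisson process with intensity $t\lambda$, where $\lambda$ is now any $\sigma$-finite measure. Thus $\eta_t$ is an independent thinning of $\eta_1$. A functional of $\eta_1$ is \emph{elementary} if it is bounded and depends only on the points in a set of finite measure. We define $\gamma$ by \eqref{eq:gamma}, with the usual add-one cost operators in place of $\nabla$ and $\nabla^2$.
\item[(G)] $\eta_t$ is a cylindrical Brownian motion on a separable Hilbert space, so that $\eta_1$ is an isonormal process. A functional of $\eta_1$ is \emph{elementary} if it is a bounded function of finitely many coordinates with bounded derivatives of all orders. We put $\gamma=\gamma_1$, with Malliavin derivatives in place of $\nabla$ and $\nabla^2$.
\end{itemize}

\begin{Theorem}[Poisson and Gaussian Functionals]\label{thm:PG}
In either model, let $F_n$ be standardized functionals of $\eta_1$ such that $\lim_{t\uparrow1}\limsup_n\E\Var(F_n\mid\eta_t)=0$. The following are equivalent.
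\begin{enumerate}[leftmargin=2.5em]
\item[\textup{(a$'$)}] For every sequence $t=t_n$ with $\limsup t_n<1$, the $d_{BL}$-distance between $\mathcal L(F_n-\E[F_n\mid\eta_t]\mid\eta_t)$ and $\mathcal N(0,\E\Var(F_n\mid\eta_t))$ tends to zero in probability.
\item[\textup{(d$'$)}] There are elementary $G_n$ with $\|F_n-G_n\|_2\to0$ and $\gamma(G_n)\to0$.
\end{enumerate}
Finitely many such sequences, and finitely many of their chaos projections, are jointly asymptotically normal. In model \textup{(G)}, the two conditions hold if and only if, for every $k$, the fourth cumulant of the $k$th chaos projection of $F_n$ tends to zero.
\end{Theorem}

\textbf{Comparison to related works.} The closest earlier result is \cite[Theorem 5.2]{NPR09}. It says that multiple Wiener integrals of a fixed order, with variance tending to one, converge in law to $N$ if and only if the operator norm of their second derivative tends to zero in $L^4$. It rests on the fourth moment theorem of \cite{NP05}, whose multivariate form is due to \cite{PT05}. Fourth moment theorems for degenerate $U$-statistics and Poisson chaoses are proved in \cite{dJ90,DP18,DVZ18}, and limits of polynomials of bounded degree are described in \cite{HMP24}. These results concern functionals of bounded order, whereas Betti numbers and lengths of random graphs typically have infinite expansions. For infinite expansions, normality of each chaos projection together with a uniformly small tail is a standard sufficient condition \cite{HN05}. Theorem \ref{thm:PG} identifies the property to which that condition is equivalent. We know of no earlier converse of this kind without a bound on the order.

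Theorem \ref{thm:forward} follows the method of \cite{Cha08}, and related inequalities appear in \cite{LRP17,Due21}. Its role is to provide a bound that can be reversed. We do not claim that it improves the Kolmogorov rates of \cite{LRSY19,SBP22} for exponentially stabilizing functionals. The martingale in (c) reveals the points in the order of sampling, and differs from the spatial martingales of \cite{KL96,PY01}.

The last step in the proof of Theorem \ref{thm:reverse} adapts a classical computation for parallel hypersurfaces; see \cite{CR15}. If a smooth function has a gradient of constant length, then its Hessian satisfies $H'=-H^2$ along the gradient flow. Hence $(\operatorname{tr}H^2)''=6\operatorname{tr}H^4$, and $H$ must vanish if $\operatorname{tr}H^2$ is constant too. We use a discrete form of this identity in which neither the dimension nor $\operatorname{tr}H$ appears.

\medskip
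\textbf{Applying our main results.} In practice only first-order costs need to be examined.
\begin{itemize}[noitemsep,leftmargin=2em]
\item \emph{Step 1:} Verify Assumptions \ref{ass:S} and \ref{ass:L}, for instance through Remark \ref{rem:ass}.
\item \emph{Step 2:} For each statistic separately, show that $\sum_iq_i$ concentrates.
\item \emph{Step 3:} Obtain the second-order bound and the joint limits from Theorem \ref{thm:main} and Corollary \ref{cor:PT}.
\end{itemize}

\section{Applications}\label{sec:app}

\subsection{Stabilizing Geometric and Topological Statistics}
Let $\Psi_n$ be a measurable functional of finite configurations with $\Psi_n(\xi_n)\in L^2$, and let $X\sim\Q$ be independent of the sample. Following \cite{LRPY22,SBP22}, we compare the add-one cost with its version in a window $A_x\subset\X$:
\[
\Delta_n(x)=D_x\Psi_n(\xi_{n-1}),\qquad \Delta_n(x;A_x)=D_x\Psi_n(\xi_{n-1}|_{A_x}).
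\]
Windows may depend on $n$, and the set $\{(x,y):y\in A_x\}$ is assumed measurable.

\begin{Theorem}\label{thm:stab}
Suppose that $\Var\Psi_n(\xi_n)\ge cn$ for some $c>0$, and that the variables $\Delta_n(X)^2$ are uniformly integrable. Suppose that for each $\rho>0$ there are windows for which $n\Q(A_X)$ is tight, $\sup_y\Q\{x:y\in A_x\}\to0$, and
\[
\limsup_{n\to\infty}\PP\big(|\Delta_n(X)-\Delta_n(X;A_X)|>\rho\big)\le\rho .
\]
Then the standardization of $\Psi_n(\xi_n)$ satisfies Assumption \ref{ass:S} and all of \textup{(a)--(e)}.
\end{Theorem}

\begin{Remark}
We note two consequences.
\begin{itemize}[leftmargin=2em]
\item[(i)] If $\Q$ is fixed and has a density on $\R^d$, balls of radius $ln^{-1/d}$ meet the two size conditions, by Lebesgue differentiation and absolute continuity. The hypotheses on the costs then follow from conditions (E1) and (S1) of \cite{RKP23}, after shifting the sample size by one. That paper verifies them, under its assumptions on the density, for persistent Betti numbers, the Euler characteristic and the length of the $k$-nearest neighbor graph. Asymptotic normality of such statistics is known in many cases \cite{PY01,Tri19}. When the variance has order $n$, Theorem \ref{thm:stab} adds that it comes from a second-order Poincar\'e inequality, however slowly the statistic stabilizes, and that every Hoeffding component is asymptotically normal.
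\item[(ii)] By Corollary \ref{cor:PT}, these statistics are jointly asymptotically normal with every noise stable statistic that satisfies (c), whether or not it is local. Examples are the degenerate $U$-statistics of \cite[Theorem 1]{Hal84}, whose limit theorem is proved there by checking (c).
\end{itemize}
\end{Remark}

\subsection{Resampling Dynamics}
Replace each sample point by an independent one at the times of its own Poisson clock of rate one. Let $\xi_n(s)$ be the sample at time $s$, and let $w_{n,k}$ be the variance of the Hoeffding component of $F_n$ of order $k$.

\begin{Theorem}\label{thm:dyn}
Let $(F_n)$ be standardized and satisfy Assumption \ref{ass:S} and one of \textup{(a)--(e)}. For fixed times $s_1,\dots,s_l$, the $d_{BL}$-distance between $(F_n(\xi_n(s_a)))_{a\le l}$ and a centered Gaussian vector with covariances $\sum_kw_{n,k}e^{-k|s_a-s_b|}$ tends to zero.
\end{Theorem}

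Thus a hypothesis about one sample forces the finite-dimensional distributions to be asymptotically those of a sum of independent Ornstein--Uhlenbeck processes.

\subsection{Local Alternatives}
When $F_n$ is a test statistic, a martingale central limit theorem under the null hypothesis also determines its local power.

\begin{Theorem}\label{thm:lecam}
Let $\Q$ be fixed. Under $\Q$, let $(F_n)$ be standardized and satisfy Assumption \ref{ass:S} and one of \textup{(a)--(e)}. Let $\Q_n\ll\Q$ be probability measures with $\sqrt n\,(\sqrt{d\Q_n/d\Q}-1)\to h/2$ in $L^2(\Q)$. If the sample is drawn from $\Q_n$, then $F_n-\sqrt n\,\E_{\Q}[F_nh(X_1)]$ converges in law to $N$.
\end{Theorem}

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

We use Rosenthal's inequality \cite[Theorem 2.12]{HH80}: for martingale differences $d_i$ with conditional variances $q_i$, and for $p\ge2$, the quantities $\E|\sum d_i|^p$ and $\E(\sum q_i)^{p/2}+\sum\E|d_i|^p$ agree up to factors depending only on $p$.

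\subsection{Proof of Theorem \ref{thm:forward}}
We first claim that, for all index sets $A,B$ with at most $n-1$ elements,
\begin{equation}\label{eq:cross}
\Var\ip{Du(X_A)}{Du(X_B)}\le12(\gamma_1^2+\gamma_2^2).
\end{equation}
Fix $l\in A\cup B$. Let $g=Du(X_{A\setminus\{l\}})$. Let $H=D^2u(X_{A\setminus\{l\}})$ if $l\in A$, and $H=0$ otherwise. Define $g'$ and $H'$ from $B$ in the same way. None of these depends on $X_l$, and
\[
\ip{Du(X_A)}{Du(X_B)}-\ip g{g'}=(Hg')(X_l)+(H'g)(X_l)+\ip{H(X_l,\cdot)}{H'(X_l,\cdot)}.
\]
Integrate first over $X_l$, whose law is $\lambda/n$. By Cauchy--Schwarz and monotonicity, the second moment of the right side is at most $3n^{-1}(2\gamma_1^2+\gamma_2^2)$. There are at most $2n$ indices $l$, so the Efron--Stein inequality gives \eqref{eq:cross}.

Taking $A=B=[i-1]$ gives $\Var(\sum_iq_i)\le12(\gamma_1^2+\gamma_2^2)$. Monotonicity gives $L(F)\le\gamma_3^2$. This proves the first assertion.

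For the second, write $\gamma=\gamma(F)$ and $s^2=\Var Y$. Let $\E_i$ denote integration over $X_i$, and put
\[
\Delta_i=Y-\E_iY,\qquad e_i=\E[\Delta_i\mid\xi_i],\qquad s_i^2=\E e_i^2 .
\]
Then $Y=\sum_ie_i$ and $\sum_is_i^2=s^2$. Jensen's inequality gives $\sum_i\E\Delta_i^4\le\gamma_3^2$. The variable
\[
T_i=\E_i[e_i\Delta_i]=\frac1n\sum_{a,b:\ i\in S_a\cap S_b}\theta_a\theta_b\ip{Du(X_{S_a\cap[i-1]})}{Du(X_{S_b\setminus\{i\}})}
\]
has mean $s_i^2$, and \eqref{eq:cross} gives $\sum_i\E|T_i-s_i^2|\le4\gamma$.

Let $f$ have a bounded Lipschitz derivative. Since $\E_ie_i=0$, we have $\E[Yf(Y)]=\sum_i\E[e_i(f(Y)-f(\E_iY))]$. Expand $f$ to first order at $\E_iY$, replace $T_i$ by $s_i^2$, and then replace $f'(\E_iY)$ by $f'(Y)$. This gives
\[
\big|\E[Yf(Y)]-s^2\E f'(Y)\big|\le4\gamma\|f'\|_\infty+\|f''\|_\infty\sum_i\Big(\tfrac12\E|e_i|\Delta_i^2+s_i^2\E|\Delta_i|\Big).
\]
As $s_i\le\|\Delta_i\|_4$, the last sum is at most $\frac32\sum_is_i\|\Delta_i\|_4^2\le\frac32s\gamma$. The solution $f_0$ of Stein's equation for a $1$-Lipschitz test function satisfies $\|f_0'\|_\infty\le1$ and $\|f_0''\|_\infty\le2$ \cite[Lemma 2.4]{CGS11}. Take $f(y)=f_0(y/s)$ and divide by $s$ to obtain the bound $7\gamma/s^2$. \qed

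\subsection{Proof of Theorem \ref{thm:reverse}}
In this subsection $F$ is standardized, $\E F^4\le M$, and $L=L(F)$. Constants $C$ depend only on $\eps$ and $M$. Note that $\E V_l^2\le M$ for every $l$. We first show that the conditional variances are nearly constant.

\begin{Lemma}\label{lem:V}
Let $\omega=\min\{\delta(F),\kappa_\eps(F)+L\}$ and suppose that $\omega\le1$. Then $\Var V_l\le C\sqrt\omega$ for all $l\le(1-\eps/2)n$.
\end{Lemma}

\begin{proof}
We may assume $l\ge1$. Let $1\le h\le l$, and put
\[
\tau=h/n,\qquad W=V_l-\E[V_l\mid\xi_{l-h}],\qquad \Delta=u_l-u_{l-h}.
\]
Since $V_l$ is a symmetric function of $\xi_l$, \eqref{eq:hoeff} gives $\Var V_l\le(l/h)\E W^2$. By \eqref{eq:byV},
\begin{equation}\label{eq:block}
\Big\|\sum_{l-h<i\le l}q_i\Big\|_2\le C\tau .
\end{equation}
We bound $\E W^2$ in two ways.

First, $V_l=\E[\sum_{i\le n}q_i\mid\xi_l]-\sum_{i\le l}q_i$. So $V_l$ is within $\delta(F)^{1/2}+C\tau$ in $L^2$ of $1-\sum_{i\le l-h}q_i$, which is a function of $\xi_{l-h}$. Hence $\E W^2\le C(\delta(F)+\tau^2)$.

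Second, write $F-u_{l-h}=\Delta+(F-u_l)$, take fourth powers, and condition on $\xi_l$. This gives
\[
3\E V_{l-h}^2+\E\kappa_4(l-h)=\E\Delta^4+6\E\Delta^2V_l+4\E\Delta\kappa_3(l)+3\E V_l^2+\E\kappa_4(l).
\]
Put $J=\E[\Delta^2\mid\xi_{l-h}]$. Substituting $V_{l-h}=J+\E[V_l\mid\xi_{l-h}]$, we obtain
\begin{equation}\label{eq:cumulant}
\E\Delta^4+6\E\Delta^2W+3\E W^2=3\E J^2+\E\kappa_4(l-h)-\E\kappa_4(l)-4\E\Delta\kappa_3(l).
\end{equation}
By \eqref{eq:block}, $\E J^2\le C\tau^2$. By Rosenthal's inequality, $\E\Delta^4\le C(\tau^2+L)$. Since $6|\Delta^2W|\le W^2+9\Delta^4$ and $\|\Delta\|_4\le C$, it follows that $\E W^2\le C(\kappa_\eps(F)+L+\tau^2)$.

Thus $\E W^2\le C(\omega+\tau^2)$. Choose $h=\min\{l,\lceil n\sqrt\omega\rceil\}$. As $\omega\ge1/n$, we have $\tau\le2\sqrt\omega$ and $l/h\le\omega^{-1/2}$, which proves the lemma.
\end{proof}

The next lemma controls terms in which the same point occurs in two factors. Fix $m\le(1-\eps)n$, put $b=\lfloor\eps n/8\rfloor$, and suppose that $b\ge6$. For a tuple $y$ of at most three points, define $a(y)\ge0$ by
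\begin{equation}\label{eq:a}
a(y)^2=\E[(D_yu_{m+b})^2\mid\xi_m]=\sum_{p=0}^b\binom bpn^{-p}\|D^pD_yu_m\|^2 .
\end{equation}

\begin{Lemma}\label{lem:diag}
For integers $s,l\ge0$ with $s+l\le3$,
\[
\E\int\Big(\int a(z,w)^2\lambda^l(dw)\Big)^2\lambda^s(dz)\le
\begin{cases}C,&s=0,\\ CL,&s\ge1.\end{cases}
\]
\end{Lemma}

\begin{proof}
Consider the linear map that sends a function of $h$ independent variables to the family of its Hoeffding terms indexed by the $k$-subsets of $[h]$. It has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2^k$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By the Riesz--Thorin theorem, every symmetric $\varphi$ satisfies
\begin{equation}\label{eq:RT}
\binom hk\E\varphi_k^4\le4^k\E\varphi^4 .
\end{equation}

By \eqref{eq:parseval} for $D_zu$,
\[
\binom bln^{-l}\int(D_wD_zu_{m+b})^2\lambda^l(dw)\le\E[(D_zu_{m+2b})^2\mid\xi_{m+b}].
\]
So the inner integral in the lemma is at most $C\E[(D_zu_{m+2b})^2\mid\xi_m]$. By Jensen's inequality, it suffices to bound
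\[
\Lambda_s=\int\E(D_zu_{m+2b})^4\lambda^s(dz).
\]
Clearly $\Lambda_0\le M$. For $s\ge1$, fix $x$ and $\xi_{m+2b}$, and regard $D_xu_{m+3b}$ as a function of its last $b$ sample points. Its Hoeffding kernel of order $s-1$ is $D^{s-1}D_xu_{m+2b}$. Apply \eqref{eq:RT} and integrate to get
\[
\binom b{s-1}n^{-s}\Lambda_s\le4^{s-1}\E d_{m+3b+1}^4\le4^{s-1}L/b .
\]
The last step uses monotonicity and $m+4b\le n$. Hence $\Lambda_s\le CL$.
\end{proof}

The following proposition is the core of the argument.

\begin{Proposition}\label{prop:core}
Let $m\le\min\{(1-\eps)n,n-2\}$. Suppose that $L\le\beta$ and that $\Var V_l\le\beta$ for all $l\le(1-\eps/2)n$. Then $\E\|D^2u_m\|_{\op}^4\le C\beta^{1/8}$.
\end{Proposition}

\begin{proof}
By \eqref{eq:byV}, the left side is at most $C$. We may therefore assume that $\beta$ is smaller than a constant depending on $\eps$. Since $\beta\ge1/n$, both $n$ and $b$ are then large. Write $\|\cdot\|_*$ for the norm of $L^2(\PP\otimes\lambda^j)$. Let $\Pi$ be the orthogonal projection that centers a function of $y=(y_1,\dots,y_j)$ in each $y_i$. Throughout, $1\le j\le3$.

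\emph{Step 1: Differences of the squared norms.} For $1\le p\le b$, define
\[
K_{j,p}(y)=\Pi\,\|D^pu(\xi_m,y)\|^2,\qquad
R_{j,p}(y)=\sum_{I\subset[j]}\ip{D^pD_{y_I}u_m}{D^pD_{y_{[j]\setminus I}}u_m}.
\]
Expand $D^pu(\xi_m,y)$ by \eqref{eq:expand}. The projection $\Pi$ removes every term that omits some $y_i$, so
\[
K_{j,p}=\Pi\sum_{I\cup I'=[j]}\ip{D^pD_{y_I}u_m}{D^pD_{y_{I'}}u_m}.
\]
The terms with $I\cap I'=\emptyset$ are already centered, and their sum is $R_{j,p}$. By \eqref{eq:a}, the term indexed by $(I,I')$, multiplied by $\binom bpn^{-p}$, is at most $a(y_I)a(y_{I'})$ in absolute value. Square this product and integrate first over the variables outside $I\cap I'$. Cauchy--Schwarz and Lemma \ref{lem:diag}, with $s=|I\cap I'|$, give
\begin{equation}\label{eq:K}
\binom bpn^{-p}\|K_{j,p}\|_*\le C\quad(1\le p\le b),\qquad
\|K_{j,p}-R_{j,p}\|_*\le C\sqrt\beta\quad(p=1,2).
\end{equation}

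\emph{Step 2: These differences are small.} Let $1\le h\le b/2$. By \eqref{eq:parseval},
\[
\E[V_{m+j+h}\mid\xi_{m+j}]=V_{m+j}-\sum_{p=1}^h\binom hpn^{-p}\|D^pu_{m+j}\|^2 .
\]
Put $(X_{m+1},\dots,X_{m+j})=y$ and apply $\Pi$. We obtain
\begin{equation}\label{eq:vh}
v_h=v_0-\sum_{p=1}^h\binom hpn^{-p}K_{j,p},
\end{equation}
where $v_h$ is the Hoeffding kernel of order $j$ of $V_{m+j+h}$, regarded as a function of its last $j+h$ points with $\xi_m$ fixed. By \eqref{eq:hoeff},
\[
\binom{j+h}jn^{-j}\|v_h\|_*^2\le\Var V_{m+j+h}\le\beta,
\qquad\text{so}\qquad \|v_h\|_*\le C(n/h)^{j/2}\sqrt\beta .
\]
Also $\binom hp\le(h/b)^p\binom bp$. By \eqref{eq:K}, the terms of \eqref{eq:vh} with $p\ge p_0$ have total norm at most $C(h/n)^{p_0}$, for $p_0=2,3$.

Now take $h=\lceil n\beta^{1/8}\rceil$ and $\tau=h/n$. Then $\beta^{1/8}\le\tau\le2\beta^{1/8}$, and $3h\le b/2$ because $\beta$ is small. Since $\binom h2-2\binom{2h}2+\binom{3h}2=h^2$, we have
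\[
\|v_h-v_{2h}-\tau K_{j,1}\|_*\le C\tau^2,\qquad
\|v_h-2v_{2h}+v_{3h}+\tau^2K_{j,2}\|_*\le C\tau^3 .
\]
It follows that each of $K_{1,1},K_{2,1},K_{3,1},K_{2,2}$ has norm at most $C(\tau^{-3}\sqrt\beta+\tau)$. Together with \eqref{eq:K}, this gives
\begin{equation}\label{eq:R}
\|R_{1,1}\|_*+\|R_{2,1}\|_*+\|R_{3,1}\|_*+\|R_{2,2}\|_*\le C\beta^{1/8}.
\end{equation}

\emph{Step 3: An algebraic identity.} Write $g,H,T,U$ for the symmetric kernels $D^ku_m$, $k=1,2,3,4$. Let
\[
P(x,y)=\ip{T(x,y,\cdot)}g,\qquad S(x,y)=\ip{H(x,\cdot)}{H(y,\cdot)}.
\]
Thus $S$ is the kernel of the operator $H^2$. By the definition of $R_{j,p}$,
\begin{align*}
\tfrac12R_{1,1}&=Hg,\\
\tfrac12R_{2,1}&=P+S,\\
\tfrac12R_{2,2}(x,y)&=\ip{U(x,y,\cdot,\cdot)}H+\ip{T(x,\cdot,\cdot)}{T(y,\cdot,\cdot)},\\
\tfrac12R_{3,1}(x,y,z)&=\ip{U(x,y,z,\cdot)}g+\ip{T(x,y,\cdot)}{H(z,\cdot)}\\
&\qquad+\ip{T(x,z,\cdot)}{H(y,\cdot)}+\ip{T(y,z,\cdot)}{H(x,\cdot)}.
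\end{align*}
Test the last two kernels against $g\otimes g$ and $H\otimes g$, respectively. By symmetry,
\begin{align*}
\tfrac12\ip{R_{2,2}}{g\otimes g}&=\ip U{H\otimes g\otimes g}+\|P\|^2,\\
\tfrac12\ip{R_{3,1}}{H\otimes g}&=\ip U{H\otimes g\otimes g}+\ip T{H\otimes Hg}+2\ip PS .
\end{align*}
Subtracting eliminates $U$. Since $3\|S\|^2=\|P\|^2-2\ip PS-\ip{P+S}{P-3S}$, we arrive at
\begin{equation}\label{eq:identity}
6\|S\|^2=\ip{R_{2,2}}{g\otimes g}-\ip{R_{3,1}}{H\otimes g}+\ip T{H\otimes R_{1,1}}-\ip{R_{2,1}}{P-3S}.
\end{equation}
By \eqref{eq:byV}, $\|g\|^2+\|H\|^2+\|T\|^2\le CV_m$. So each term on the right of \eqref{eq:identity} is at most $CV_m$ times the norm of the kernel $R_{j,p}$ that it contains. Take expectations and use Cauchy--Schwarz and \eqref{eq:R}. This gives $\E\|S\|^2\le C\beta^{1/8}$. Finally, $\|H\|_{\op}^4=\|S\|_{\op}^2\le\|S\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reverse}]
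If $\omega>1$, the claim follows from \eqref{eq:byV}. Otherwise $L\le\omega\le\sqrt\omega$, and Lemma \ref{lem:V} allows us to take $\beta=C\sqrt\omega$ in Proposition \ref{prop:core}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We first reduce to statistics with bounded moments.

\begin{Lemma}\label{lem:trunc}
Assumptions \ref{ass:S} and \ref{ass:L} and each of \textup{(a)--(e)} are unchanged if $F_n$ is replaced by a standardized $F_n'$ with $\|F_n-F_n'\|_2\to0$. If one of \textup{(a)}, \textup{(b)}, \textup{(c)} holds, there is such a replacement that is bounded for each $n$ and has $\sup_n\E(F_n')^8<\infty$.
\end{Lemma}

\begin{proof}
Use primes for the quantities attached to $F_n'$. We have $\sum_i\E(d_i-d_i')^2=\|F_n-F_n'\|_2^2$. By Cauchy--Schwarz, $\sum_i\E|q_i-q_i'|$ and $\max_m\E|V_m-V_m'|$ tend to zero. The expected $d_{BL}$-distance between the two centered conditional laws is at most $\|F_n-F_n'\|_2$. The Lindeberg condition is equivalent to $\sum_i\E\psi(d_i)\to0$ for $\psi(x)=x^2\min\{1,|x|\}$, and $\psi(x+y)\le8\psi(x)+8y^2$. These facts prove the first claim, which is immediate for (d) and (e).

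Under (a) or (b) with $m=0$, $F_n$ converges in law to $N$. Under (c), the same holds by the martingale central limit theorem \cite[Corollary 3.1]{HH80}. As $\E F_n^2=1$, the variables $F_n^2$ are then uniformly integrable. The eighth moment of $F_n$ truncated at a fixed level converges to a limit not exceeding $\E N^8$. Truncate at levels that tend to infinity slowly enough, and standardize.
\end{proof}

Call a sequence of centered statistics $(G_n)$ \emph{flat} if
\[
\limsup_n\E\|\nabla G_n\|^4<\infty,\qquad \E\|\nabla^2G_n\|_{\op}^4+\gamma_2(G_n)^2+\gamma_3(G_n)^2\to0 .
\]
The four quantities here are fourth powers of seminorms, so flat sequences form a vector space. Each has bounded variance and satisfies $\gamma(G_n)\to0$. Let $\mathcal C$ be the closure of this space for the seminorm $\limsup_n\|\cdot\|_2$. By a diagonal argument, every standardized sequence in $\mathcal C$ satisfies (d). We prove that
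\[
\text{(d)}\Rightarrow\text{(e)}\Rightarrow\text{(a)}\Rightarrow\text{(b)}\Rightarrow(F_n)\in\mathcal C
\qquad\text{and}\qquad
\text{(d)}\Rightarrow\text{(c)}\Rightarrow(F_n)\in\mathcal C .
\]

\emph{\textup{(d)} implies \textup{(c)} and \textup{(e)}.} We may standardize $G_n$. By Theorem \ref{thm:forward}, $\delta(G_n)\to0$, which gives (c) for $G_n$. The same theorem shows that each linear combination of copies of $G_n$ is asymptotically normal; along subsequences on which its variance tends to zero there is nothing to prove. The Cram\'er--Wold device gives (e) for $G_n$. Lemma \ref{lem:trunc} transfers both conditions to $F_n$.

\emph{\textup{(e)} implies \textup{(a)}.} Let $v=\E V_m$. Let $F^{(0)},\dots,F^{(k)}$ be copies of $F_n$ that share $\xi_m$ and are otherwise computed from disjoint sets of points. Then $F^{(0)}-F^{(1)}$ is asymptotically normal with variance $2v$. The variable $F^{(0)}-u_m$ is within $k^{-1/2}$ in $L^2$ of $F^{(0)}-k^{-1}\sum_{a=1}^kF^{(a)}$. As $k$ is arbitrary, it is asymptotically normal with variance $v$. So $\chi(\theta)=\E[e^{i\theta(F_n-u_m)}\mid\xi_m]$ satisfies
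\[
\E\chi(\theta)=e^{-\theta^2v/2}+o(1),\qquad
\E|\chi(\theta)|^2=\E e^{i\theta(F^{(0)}-F^{(1)})}=e^{-\theta^2v}+o(1).
\]
Hence $\E\int|\chi(\theta)-e^{-\theta^2v/2}|^2e^{-\theta^2}d\theta\to0$. On the compact set of laws with second moment at most $R$, this weighted distance between characteristic functions is uniformly equivalent to $d_{BL}$. Since $\PP(V_m>R)\le1/R$, condition (a) follows.

For the remaining implications, Lemma \ref{lem:trunc} lets us assume that $\sup_n\E F_n^8<\infty$. On the compact set of laws with eighth moment at most $R$, the first four moments are uniformly continuous for $d_{BL}$. Under (a) or (b), therefore, $\kappa_3(m)$ and $\kappa_4(m)$ tend to zero in probability for every admissible $m$. Under (a), so does $V_m-\E V_m$. These three variables are bounded in $L^{8/3}$, $L^2$ and $L^4$, respectively. Consequently,
\begin{equation}\label{eq:kappa0}
\kappa_\eps(F_n)\to0\quad\text{for every }\eps\in(0,1),\quad\text{under (a) or (b)},
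\end{equation}
and under (a) we also have $\Var V_m\to0$ for every admissible $m$.

\emph{\textup{(a)} implies \textup{(b)}.} Only the Lindeberg condition remains to be shown. Fix $0<\tau<\eps/2$, and let $m=\lfloor(1-\eps)n\rfloor$ and $h=\lfloor\tau n\rfloor$. Apply \eqref{eq:cumulant} with $l=m+h$. As $\E W^2\le\Var V_l\to0$, we get $\E\Delta^4\le C\tau^2+o(1)$, where $C$ does not depend on $\tau$. Applying \eqref{eq:RT} with $k=1$, conditionally on $\xi_m$, gives $h\E d_{m+1}^4\le4\E\Delta^4$. By monotonicity,
\[
\limsup_n\sum_{i\le m}\E d_i^4\le\limsup_n n\E d_{m+1}^4\le C\tau .
\]
As $\tau$ is arbitrary, $\sum_{i\le m}\E d_i^4\to0$. The Lindeberg sum is at most $\rho^{-2}\sum_{i\le m}\E d_i^4+\E V_m$. Let $n\to\infty$ and then $\eps\downarrow0$, using Assumption \ref{ass:S}.

\emph{Each of \textup{(b)} and \textup{(c)} implies $(F_n)\in\mathcal C$.} By Rosenthal's inequality, $\E(\sum_iq_i)^4$ and $\sum_i\E d_i^8$ are bounded. H\"older's inequality gives
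\[
L(F_n)\le\rho^2+\Big(\sum_i\E[d_i^2\mathbf 1\{|d_i|>\rho\}]\Big)^{2/3}\Big(\sum_i\E d_i^8\Big)^{1/3},
\]
so $L(F_n)\to0$. Under (c) it follows that $\delta(F_n)\to0$, and under (b) we have \eqref{eq:kappa0}. In both cases, uniformly in $m\le(1-\eps)n$,
\begin{equation}\label{eq:four}
\begin{gathered}
\E\|Du_m\|^4\le C,\qquad \E\|D^2u_m\|_{\op}^4\to0,\\
\int\E\|D^2u_m(x,\cdot)\|^4\lambda(dx)\to0,\qquad\int\E(D_xu_m)^4\lambda(dx)\to0 .
\end{gathered}
\end{equation}
The first statement follows from \eqref{eq:byV} and the second from Theorem \ref{thm:reverse}. The last two follow from Lemma \ref{lem:diag} with $s=1$, because $|D_yu_m|\le a(y)$.

Now let $m=\lfloor(1-\eps)n\rfloor$ and define
\[
\mathcal T_mF_n=\binom nm^{-1}\sum_{S\subset[n],\,|S|=m}u(X_S).
\]
By the triangle inequality, $\|F_n-\mathcal T_mF_n\|_2\le(\E V_m)^{1/2}$. Centering in the last point removes the sets that do not contain it. So $\nabla\mathcal T_mF_n$ is $m/n$ times the average of $Du(X_S)$ over $S\subset[n-1]$ with $|S|=m-1$. Likewise, $\nabla^2\mathcal T_mF_n$ is $m(m-1)/(n(n-1))$ times the average of $D^2u(X_S)$ over $S\subset[n-2]$ with $|S|=m-2$. By \eqref{eq:four} and convexity, $(\mathcal T_mF_n)$ is flat. Letting $\eps\downarrow0$ and using Assumption \ref{ass:S}, we conclude that $(F_n)\in\mathcal C$. \qed

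\subsection{Proof of Corollary \ref{cor:PT}}
The preceding proof shows that each $(F_n^a)$ lies in the vector space $\mathcal C$. Flat sequences are asymptotically normal by Theorem \ref{thm:forward}, and this property passes to the closure. By the Cram\'er--Wold device, finitely many members of $\mathcal C$ are jointly asymptotically normal. It remains to show that $\mathcal C$ contains the Hoeffding components of its members.

For $t\in(0,1)$, the operator $\mathcal T_{\lfloor tn\rfloor}$ is an $L^2$-contraction. By the formulas above and monotonicity, it preserves flat sequences, and hence it preserves $\mathcal C$. It multiplies the component of order $j$ by $\binom{\lfloor tn\rfloor}j/\binom nj$. This factor is at most $t^j$ and converges to $t^j$ for each $j$, so the convergence is uniform in $j$.

The sequences $(t^j)_{j\ge1}$, $t\in(0,1)$, span a dense subspace of $c_0$. Indeed, a summable sequence that annihilates all of them has an identically vanishing power series. So the indicator of any given order is a uniform limit of their linear combinations. The component of that order therefore lies in the closed space $\mathcal C$. Components of different orders are uncorrelated, which gives the last claim. \qed

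\subsection{Proof of Theorem \ref{thm:PG}}
Let $F$ be elementary. We restrict the model to the set of finite measure, or to the finitely many coordinates, on which $F$ depends. For an integer $r$, the increments $X_i=\eta_{i/r}-\eta_{(i-1)/r}$ are i.i.d., and $\widetilde F=F(X_1+\dots+X_r)$ is a symmetric statistic of $r$ points. Write $\lambda_r$ for $r$ times the law of $X_1$. Let $f_t(z)=\E F(z+\eta_1-\eta_t)$. For $\widetilde F$ we have $u_m=f_{m/r}(\eta_{m/r})$, and the law of $\widetilde F$ given $\xi_m$ is the law of $F$ given $\eta_{m/r}$.

\begin{Lemma}\label{lem:limit}
Fix an elementary $F$, and let $r\to\infty$ with $m/r\to t\in[0,1]$. Then the four quantities in \eqref{eq:four}, computed for $\widetilde F$, converge to the corresponding quantities for $f_t$ at $\eta_t$. The latter are formed with add-one costs in model \textup{(P)} and with derivatives in model \textup{(G)}, where the last two limits are zero. In particular, $\gamma(\widetilde F)\to\gamma(F)$.
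\end{Lemma}

\begin{proof}
In model (P), $f_t(z)$ and its first two derivatives in $t$ are bounded. The measure $\lambda_r$ gives mass at most $r$ to the empty configuration, and mass $O(1/r)$ to configurations of two or more points. On singletons it equals $e^{-\lambda(\X)/r}\lambda$. Uniformly, $D_\emptyset u_m$ and $D_\emptyset D_yu_m$ are $O(1/r)$, while $D_\emptyset D_\emptyset u_m=O(1/r^2)$. All other values of the kernels are bounded. So only singletons contribute in the limit. On singletons, the kernels differ by $O(1/r)$ from the add-one costs of $f_{m/r}$.

In model (G), $f_t(z)$ is smooth in $(t,z)$ with bounded derivatives. With derivatives evaluated at $(m/r,\eta_{m/r})$, Taylor's formula gives
\begin{align*}
D_xu_m&=x^{\top}\partial_zf+O\big((|x|+r^{-1/2})^2\big),\\
D_xD_yu_m&=x^{\top}(\partial_z^2f)\,y+O\big((|x|+|y|+r^{-1/2})^3\big).
\end{align*}
The coordinate functions are orthonormal in $L^2(\lambda_r)$, and both remainders have norm $O(r^{-1/2})$. The last two quantities in \eqref{eq:four} are $O(1/r)$. In both models, dominated convergence completes the proof.
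\end{proof}

As in Lemma \ref{lem:trunc}, condition (a$'$) and noise stability are unchanged by perturbations that tend to zero in $L^2$.

Assume (d$'$), with $G_n$ standardized, and let $t_n$ be given. Choose $r_n\to\infty$ so fast that $\gamma(\widetilde G_n)\to0$. Since $G_n$ is elementary, its conditional law given $\eta_t$, together with the mean and variance of that law, is continuous in probability as a function of $t$. Increasing $r_n$, we may therefore replace $t_n$ by $\lfloor t_nr_n\rfloor/r_n$. The implications (d)$\Rightarrow$(e)$\Rightarrow$(a) for $\widetilde G_n$ now give (a$'$).

Assume (a$'$). Truncate as in Lemma \ref{lem:trunc}, and then approximate in $L^8$. We may thus assume that the $F_n$ are elementary with bounded eighth moments. For any $r_n\to\infty$, the statistics $\widetilde F_n$ satisfy Assumption \ref{ass:S} and (a), and hence \eqref{eq:four}. Fix $t<1$ and let $r_n$ grow fast enough. By Lemma \ref{lem:limit}, the statements \eqref{eq:four} hold for $f_t$ at $\eta_t$.

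Put $P_tF_n=\E[f_t(\eta_t)\mid\eta_1]$. This functional is elementary, and
\[
\|F_n-P_tF_n\|_2^2\le\E\Var(F_n\mid\eta_t).
\]
Given $\eta_1$, the variable $\eta_t$ is a $t$-thinning in model (P), and it is $t\eta_1$ plus independent noise in model (G). So for $j=1,2$, the $j$th difference or derivative of $P_tF_n$ is $t^j$ times the conditional expectation of that of $f_t$. By Jensen's inequality, $(P_tF_n)$ is flat, where flatness is now defined with the operators of the model. Letting $t\uparrow1$ shows that $(F_n)$ lies in the closure of the flat elementary sequences, and (d$'$) follows.

By Lemma \ref{lem:limit} and Theorem \ref{thm:forward}, flat elementary sequences are asymptotically normal. The operator $P_t$ preserves them, and by Mehler's formula it multiplies the $j$th chaos by $t^j$; see \cite{LPS16} for model (P). The proof of Corollary \ref{cor:PT} therefore applies and gives the joint normality.

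Finally, consider model (G). If (a$'$) holds, each chaos projection is asymptotically normal, and hypercontractivity shows that its fourth cumulant tends to zero. Conversely, suppose that these cumulants tend to zero. Then the second derivative of each projection tends to zero in operator norm in $L^4$. Along subsequences on which its variance has a positive limit, this follows from \cite{NP05} and \cite[Theorem 5.2]{NPR09}. When its variance tends to zero, it follows from hypercontractivity, which also bounds the first derivative in $L^4$. Elementary functionals are dense in the Sobolev space $\mathbb D^{2,4}$, so each projection lies in the closure of the flat elementary sequences. If $w_{n,j}$ are the variances of the projections, then
\[
(1-t^K)\sum_{j\ge K}w_{n,j}\le\sum_{j\ge1}(1-t^j)w_{n,j}=\E\Var(F_n\mid\eta_t).
\]
By noise stability, $(F_n)$ lies in that closure too, and (d$'$) holds. \qed

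\section{Proofs for Section \ref{sec:app}}\label{sec:proofs2}

\subsection{Stabilizing Statistics}
\begin{proof}[Proof of Theorem \ref{thm:stab}]
We follow the three steps of Section \ref{sec:main}.

\emph{Step 1:} Assumptions \ref{ass:S} and \ref{ass:L} hold by Remark \ref{rem:ass}.

\emph{Step 2:} Let $u$ and $q_i$ refer to the unstandardized $\Psi_n$. The function $x\mapsto D_xu_m$ differs from $x\mapsto\E[\Delta_n(x)\mid\xi_m]$ by a term that does not depend on $x$. So $q_{m+1}$ is the variance of the latter function under $\Q$.

Fix $\eps\in(0,1)$. Let $\zeta(x)$ be $\Delta_n(x;A_x)$ truncated to $[-M,M]$ if $n\Q(A_x)\le B$, and let $\zeta(x)=0$ otherwise. Choose first $M$ by uniform integrability, then $\rho$ and the windows, and then $B$ by tightness, so that
\[
\limsup_n\|\Delta_n(X)-\zeta(X)\|_2\le\eps .
\]
Let $q_{m+1}'$ be the variance under $\Q$ of $x\mapsto\E[\zeta(x)\mid\xi_m]$. Uniformly in $m$, we have $\E|q_{m+1}-q_{m+1}'|\le C\eps+o(1)$, where $C$ depends only on $\sup_n\|\Delta_n(X)\|_2$.

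Put $\alpha(y)=\Q\{x:y\in A_x,\ n\Q(A_x)\le B\}$. By Fubini's theorem, $\E\alpha(X_1)\le B/n$. Replacing $X_l$ by an independent copy $X_l'$ changes $\E[\zeta(x)\mid\xi_m]$ only for $x$ in a set of measure at most $\alpha(X_l)+\alpha(X_l')$. It therefore changes $q_{m+1}'$ by at most $5M^2(\alpha(X_l)+\alpha(X_l'))$. The Efron--Stein inequality gives
\[
\Var q_{m+1}'\le50M^4n\E\alpha(X_1)^2\le50M^4B\sup_y\alpha(y)\to0 .
\]
Hence $\E|\sum_iq_i-\Var\Psi_n(\xi_n)|\le n(2C\eps+o(1))$. As $\eps$ is arbitrary and the variance is at least $cn$, condition (c) holds.

\emph{Step 3:} Theorem \ref{thm:main} gives the other conditions.
\end{proof}

\subsection{Resampling Dynamics}
\begin{proof}[Proof of Theorem \ref{thm:dyn}]
We may take the times to be distinct. Condition on the clocks. The vector then has the form $(F_n(X_{S_a}))_{a\le l}$ for sets $S_a$ of $n$ indices. Condition (e) holds for every sequence of such sets, and therefore uniformly over them. The conditional covariances are
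\[
\sum_kw_{n,k}\binom{|S_a\cap S_b|}k\Big/\binom nk .
\]
For $a\ne b$, $|S_a\cap S_b|/n\to e^{-|s_a-s_b|}<1$ in probability. As in the proof of Corollary \ref{cor:PT}, the ratio of binomial coefficients converges to $e^{-k|s_a-s_b|}$ uniformly in $k$. Since $\sum_kw_{n,k}=1$, the claim follows.
\end{proof}

\subsection{Local Alternatives}
\begin{proof}[Proof of Theorem \ref{thm:lecam}]
By \cite[Lemma 25.14]{vdV98}, $\E_\Q h=0$ and the log-likelihood ratio equals $Z_n-\frac12\E_\Q h^2+o_\PP(1)$ under $\Q$, where $Z_n=n^{-1/2}\sum_ih(X_i)$. If $h\ne0$, the standardization of $Z_n$ satisfies Assumption \ref{ass:S} and (c). By Corollary \ref{cor:PT}, $(F_n,Z_n)$ is asymptotically normal under $\Q$; for $h=0$ this is immediate. The covariance of the pair is the bounded sequence $\sqrt n\,\E_\Q[F_nh(X_1)]$. Apply Le Cam's third lemma \cite[Example 6.7]{vdV98} along the subsequences on which it converges.
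\end{proof}

\end{document}
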